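\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}

\title{Fixed-depth approximation of symplectic embeddings by shear layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic autoencoders reduce a Hamiltonian system from $\R^{2n}$ to $\R^{2k}$ with a decoder that consists of the canonical inclusion followed by symplectic shears. The approximation theorem of Feng, Tang, Xie, Zhang and Zhu states that such decoders uniformly approximate symplectic embeddings of contractible domains. It gives no control of the number of layers, which may grow with the accuracy. We prove that the depth can be fixed independently of the accuracy whenever $n\ge k+2$. For $n\ge 2k+1$, the depth is bounded in terms of $k$ alone, and the target may be any continuous map on any compact set. For $n\ge 4k+1$, four layers suffice. The threshold $2k+1$ is sharp, and so is the number four when $k\ge2$. For $n\ge 6k$, we also show that a symplectic embedding can be approximated together with its derivatives if and only if it is exact. In that case four layers approximate it in every $C^r$ norm, and six layers reproduce it without error.
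\end{abstract}

\section{Introduction}
Reduced models of Hamiltonian systems are most useful when the latent dynamics are again Hamiltonian. This holds when the decoder is a symplectic embedding. One way to enforce the constraint is to compose the canonical inclusion $\R^{2k}\to\R^{2n}$ with shears, each generated by a scalar potential of the positions or of the momenta. The depth of such a network is chosen before training, so it matters whether a fixed depth can reach every accuracy.

The existing theory does not answer this question. Turaev~\cite{turaev} and Berger and Turaev~\cite{bt} approximate Hamiltonian diffeomorphisms by long compositions of shears, and the universality of SympNets~\cite{sympnets} rests on the first of these results. Chen et al.~\cite{chen} apply the same approach to embeddings built from H\'enon layers. The closest result to ours is that of Feng et al.~\cite[Theorem~2.2]{feng}. It states that a smooth symplectic embedding of a contractible open set is a uniform limit of shear decoders on each compact subset. In all of these theorems the number of layers is chosen after the accuracy. For maps between phase spaces of equal dimension, He~\cite{he} reports experiments in which widening the potentials at fixed depth brings no gain.

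In this work we show that the unused dimensions of an embedding change the situation. For $n\ge k+2$ we exchange the quantifiers in the theorem of~\cite{feng}, so that one depth serves for every accuracy. For $n\ge2k+1$ we remove the contractibility assumption and make the depth independent of the target. In the regime $k\ll n$ of model reduction, the optimal depth is four for every $k\ge2$. In that regime we also characterize the embeddings that can be approximated with their derivatives, which enter the reduced vector field. The one case covered by~\cite{feng} that we do not improve is $n=k+1$.

Our targets for uniform approximation need not be symplectic. That symplectic embeddings of codimension at least four have this flexibility is known from Gromov's $C^0$-dense $h$-principle~\cite{gromov,em}; see also~\cite{bo}. What is new here is the control of depth, and our proofs use neither the $h$-principle nor Turaev's theorem. They do borrow several devices: rapid oscillations in the manner of Nash~\cite{nash}, Kolmogorov's superposition theorem~\cite{kolmogorov}, the temporary use of an occupied register as in~\cite{bc}, and the coordinatewise updates and zero padding used for coupling flows~\cite{teshima,lyu}.

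Section~\ref{sec:main} states the approximation results, and Section~\ref{sec:ae} transfers them to autoencoders with neural potentials. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:conclusion} lists the remaining questions.

\section{Approximation of symplectic embeddings at fixed depth}\label{sec:main}

\subsection{Shears, decoders and exact embeddings}
Throughout, $1\le k<n$. We write $z=(x,y)\in\R^k\times\R^k$ for latent points and $(q,p)\in\R^n\times\R^n$ for points of the full phase space. The canonical inclusion is $\iota(x,y)=((x,0),(y,0))$.

\begin{definition}[Shear and decoder]
The \emph{upper} and \emph{lower shears} with potential $V\in C^\infty(\R^n)$ are
\[
(q,p)\mapsto(q+\nabla V(p),p),\qquad (q,p)\mapsto(q,p+\nabla V(q)).
\]
A \emph{decoder of depth $L$} is a map $\mathcal S_L\circ\dots\circ\mathcal S_1\circ\iota$, where $\mathcal S_i$ is an upper shear for odd $i$ and a lower shear for even $i$. The potential of $\mathcal S_i$ is denoted by $V_i$.
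\end{definition}

This is the architecture of~\cite{feng}.

\begin{definition}[Approximation depth]
Let $\D\subset\R^{2k}$ be compact and $\sigma:\D\to\R^{2n}$ continuous. We denote by $\dep(\sigma)$ the least $L$ such that, for every $\varepsilon>0$, some decoder of depth $L$ with polynomial potentials satisfies
\[
\|\sigma-\mathcal S_L\circ\dots\circ\mathcal S_1\circ\iota\|_{C^0(\D)}<\varepsilon .
\]
If there is no such $L$, we set $\dep(\sigma)=\infty$.
\end{definition}

\begin{definition}[Exact map]
Put $\lambda=y\cdot dx$. A smooth map $\sigma=(Q,P)$ from an open subset of $\R^{2k}$ to $\R^{2n}$ is \emph{symplectic} if the one-form $P\cdot dQ-\lambda$ is closed, and \emph{exact} if this form is exact.
\end{definition}

Closedness is the usual condition $D\sigma^\top J_{2n}D\sigma=J_{2k}$. On a contractible domain, every symplectic map is exact.

\subsection{Approximation theorems}
Our main result is the following. All proofs are given in Section~\ref{sec:proofs}.

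\begin{theorem}[Uniform approximation at fixed depth]\label{thm:main}
Let $\D\subset\R^{2k}$ be compact and let $\sigma:\D\to\R^{2n}$ be continuous.
\begin{enumerate}
\item[(a)] If $n\ge4k+1$, then $\dep(\sigma)\le4$.
\item[(b)] If $n\ge2k+1$, then $\dep(\sigma)\le Ck^4$, where $C$ is an absolute constant.
\item[(c)] If $n\ge k+2$ and $\sigma$ extends to a smooth embedding of a contractible open neighborhood of $\D$, then $\dep(\sigma)<\infty$.
\end{enumerate}
\end{theorem}

The reduced equation $\dot z=J_{2k}\nabla(H\circ\sigma)(z)$ involves the Jacobian of the decoder, so we also consider approximation of derivatives. For $n\ge6k$ there is exactly one obstruction.

\begin{theorem}[Factorization and smooth approximation]\label{thm:exact}
Let $n\ge6k$, let $\Omega\subset\R^{2k}$ be open, and let $\sigma:\Omega\to\R^{2n}$ be a smooth symplectic embedding. The following are equivalent.
\begin{enumerate}
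\item[(i)] $\sigma$ is exact.
\item[(ii)] Near every compact $\D\subset\Omega$, $\sigma$ equals a decoder of depth six.
\item[(iii)] For every compact $\D\subset\Omega$ and every $r\ge0$, $\sigma$ is a $C^r(\D)$ limit of decoders of depth four with polynomial potentials.
\item[(iv)] For every compact $\D\subset\Omega$, $\sigma$ is a $C^1(\D)$ limit of decoders of arbitrary depths.
\end{enumerate}
\end{theorem}

Part (ii) is a nonlinear counterpart of the five-factor decomposition of linear embeddings in~\cite[Theorem~2.1]{feng}. To see how the two topologies differ, take $k=1$, $n\ge6$ and $\sigma(z)=\iota(\sqrt{1+|z|^{-2}}\,z)$ on $\R^2\setminus\{0\}$. This symplectic embedding changes the action of the unit circle. Near that circle, four layers approximate it uniformly, but no number of layers approximates it in $C^1$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\D\subset\R^{2k}$ be compact with nonempty interior.
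\begin{enumerate}
\item[(a)] If $k\ge2$, some linear symplectic embedding has $\dep(\sigma|_\D)\ge4$.
\item[(b)] If $n\le2k$, some continuous $\sigma:\D\to\R^{2n}$ has uniform distance at least $1/2$ from every decoder.
\item[(c)] If $k\ge2$, some exact embedding of $\R^{2k}$ agrees on $\D$ with no decoder of depth four.
\end{enumerate}
\end{theorem}

Thus, for $k\ge2$, the depth four in Theorems~\ref{thm:main}(a) and~\ref{thm:exact}(iii) is optimal. The dimension threshold in Theorem~\ref{thm:main}(b) is optimal for every $k$.

\section{Symplecticity-preserving autoencoders of fixed depth}\label{sec:ae}
In the autoencoder of~\cite{feng} the potentials are neural networks. Let $\mathcal T_\theta$ be the composition of the $L$ shears. The decoder is $\sigma_\theta=\mathcal T_\theta\circ\iota$ and the encoder is $\sigma_\theta^+=\iota^\top\circ\mathcal T_\theta^{-1}$.

\begin{theorem}\label{thm:nn}
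Let $r\ge0$. Suppose that the potentials range over a class of smooth functions that is dense in $C^{r+1}$ on compact subsets of $\R^n$.
\begin{enumerate}
\item[(a)] If $\dep(\sigma)\le L$, then $\sigma$ is a uniform limit of decoders $\sigma_\theta$ of depth $L$.
\item[(b)] Let $n\ge6k$, let $\sigma:\Omega\to\R^{2n}$ be an exact embedding, and let $\D\subset\Omega$ be compact. For every $\varepsilon>0$ there is an autoencoder of depth six with
\[
\|\sigma_\theta-\sigma\|_{C^r(\D)}+\|\sigma_\theta^+\circ\sigma-\mathrm{id}\|_{C^r(\D)}
+\|\sigma_\theta\circ\sigma^+_\theta-\mathrm{id}\|_{C^0(\sigma(\D))}<\varepsilon .
\]
\end{enumerate}
\end{theorem}

Networks with one hidden sigmoid or $\tanh$ layer satisfy the assumption~\cite{hornik}. Part (b) controls the encoder and the reconstruction error as well as the decoder. The dimensions in all three experiments of~\cite{feng} satisfy $n\ge6k$.

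\section{Proofs}\label{sec:proofs}
We first construct four-layer decoders explicitly, which settles the case of large $n$, and we prove the lower bounds. We then show that a bounded number of shears can push points along a fixed direction by a prescribed amount. This yields parts (b) and (c) of Theorem~\ref{thm:main}.

\subsection{Preliminaries}
Put $m=2k$ and $N=2n$. A \emph{word of length $L$} is a composition of at most $L$ shears of either type. Translations are words of length two. We use the following published results.
\begin{itemize}
\item Every linear symplectic map of $\R^N$ is a word of length five~\cite{jlx}.
\item Every continuous function on a cube in $\R^d$, $d\ge2$, has the form $\sum_{i=1}^{2d+1}g_i\big(\sum_l\phi_{il}(x_l)\big)$ with continuous functions of one variable~\cite{kolmogorov}.
\item A product of two contractible open smooth manifolds of positive dimension is diffeomorphic to Euclidean space if its dimension is at least five~\cite{stallings}.
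\item Two orientation-preserving smooth embeddings of the closed $N$-ball in $\R^N$ are related by a compactly supported ambient isotopy~\cite[Ch.~8, Thm.~3.1]{hirsch}.
\end{itemize}
We also need three elementary lemmas.

\begin{lemma}\label{lem:stable}
If the potentials of a word of fixed length converge in $C^{r+1}_{\rm loc}$, then the words and their inverses converge in $C^r_{\rm loc}$. In particular, smooth potentials may be replaced by polynomials in all our approximation statements.
\end{lemma}
\begin{proof}
Composition is continuous in $C^r_{\rm loc}$, the inverse of a shear is the shear with the opposite potential, and polynomials are dense in $C^{r+1}_{\rm loc}$.
\end{proof}

\begin{lemma}[General position]\label{lem:generic}
Let $X$ be a manifold with $\dim X<d$. Let $F:X\times\R^s\to\R^d$ be smooth, with each $F(u,\cdot)$ affine and surjective. Then $F(\cdot,B)$ has no zero for almost every $B$.
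\end{lemma}
\begin{proof}
The set $F^{-1}(0)$ is a manifold of dimension less than $s$, so its projection to $\R^s$ is null.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $U\subset\R^m$ be open and $\D\subset U$ compact. Let $u,v:U\to\R^n$ be smooth, with $u$ an injective immersion and $v\cdot du$ exact. Then there is $V\in C^\infty(\R^n)$ with $\nabla V\circ u=v$ near $\D$.
\end{lemma}
\begin{proof}
Write $v\cdot du=d\vartheta$. The map $u$ embeds a relatively compact neighborhood of $\D$. On a tubular neighborhood of the image, set $V(u(z)+\nu)=\vartheta(z)+v(z)\cdot\nu$ for normal vectors $\nu$. Then multiply by a cutoff equal to one near $u(\D)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:exact}}
In this subsection we split $Q=(Q',Q'')\in\R^m\times\R^{n-m}$.

\begin{lemma}[Four shears]\label{lem:four}
Let $(Q,P):U\to\R^{N}$ be exact, with $Q$ injective and $Q''$ an immersion. Then $(Q,P)$ equals a decoder of depth four near any compact subset of $U$.
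\end{lemma}
\begin{proof}
Write $\equiv$ for equality modulo exact forms. The potential $V_1(p)=\sum_{i\le k}p_ip_{k+i}$ takes $\iota$ to $(q^1,p^0)$, where $q^1=(x,y,0)$ and $p^0=(y,0,0)$. Note that $p^0\cdot dq^1=\lambda$.

Put $A(z)=\frac12(y,-x)$, so that $A\cdot dz\equiv\lambda$. Since $Q''$ is an immersion, the least-norm solution $c:U\to\R^{n-m}$ of
\[
c\cdot dQ''=\lambda-A\cdot dQ'
\]
exists and is smooth. Set $p^2=(A,c)$. Then $p^2\cdot dq^1\equiv\lambda$ and $p^2\cdot dQ=\lambda$. Hence the three forms
\[
(p^2-p^0)\cdot dq^1,\qquad (Q-q^1)\cdot dp^2\equiv-p^2\cdot d(Q-q^1),\qquad (P-p^2)\cdot dQ
\]
are exact. The maps $q^1,p^2,Q$ are injective immersions. Lemma~\ref{lem:potential} therefore supplies a lower, an upper and a lower shear that perform
\[
(q^1,p^0)\to(q^1,p^2)\to(Q,p^2)\to(Q,P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By density we may assume that $\sigma=(Q,P)$ is polynomial. Let $U\supset\D$ be an open ball. The $m$-torus embeds in $\R^{m+1}$ and $n-m\ge m+1$, so there is a $\Z^m$-periodic immersion $\tau:\R^m\to\R^{n-m}$. Put
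\[
Q_j(z)=Q(z)+\big(0,\,j^{-1}\tau(j^2z)\big)+B_jz .
\]
Since $2m<n$, Lemma~\ref{lem:generic}, applied to pairs of distinct points, gives a matrix $B_j$ of norm at most $1/j$ for which $Q_j$ is injective.

Uniformly on $U$, we have $Q_j\to Q$, and the least singular value of $DQ_j''$ tends to infinity. For large $j$, the least-norm solution $\eta_j$ of
\[
\eta_j\cdot dQ_j''=\lambda+Q_j\cdot dP
\]
is therefore smooth. It tends to zero uniformly, because the right side is bounded. With $P_j=P+(0,\eta_j)$ we get $P_j\cdot dQ_j=\lambda+d(P\cdot Q_j)$. Thus $(Q_j,P_j)$ satisfies the hypotheses of Lemma~\ref{lem:four} and converges uniformly to $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A shear changes $p\cdot dq$ by an exact form, so all decoders are exact. The integral of $P\cdot dQ-\lambda$ over a loop is continuous under $C^1$ convergence. Hence (iv) implies (i). Each of (ii) and (iii) implies (iv).

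Assume (i) and write $\sigma=(Q,P)$. For symmetric matrices $S,T$ put
\[
P_T=P-TQ,\qquad Q_S=Q-SP_T .
\]
The map $(Q_S,P_T)$ is again an exact embedding. For each $u\ne0$, the map $S\mapsto Su$ is onto $\R^n$, which lets us apply Lemma~\ref{lem:generic} three times.

First, $P_T$ is an immersion for almost every $T$. Indeed, the unit tangent vectors $v$ with $DQ\,v\ne0$ form a manifold of dimension $2m-1<n$, and on the other unit vectors $DP_Tv=DP\,v\ne0$. Fix such a $T$. Next, $Q_S''$ is an immersion for almost every $S$, because $2m-1<n-m$. Finally, $Q_S$ is injective for almost every $S$. The pairs with $P_T(z)\ne P_T(z')$ form a manifold of dimension $2m<n$, and the other pairs of distinct points are separated by every $Q_S$.

By Lemma~\ref{lem:four}, $(Q_S,P_T)$ is a decoder of depth four near $\D$. Appending $q\mapsto q+Sp$ and then $p\mapsto p+Tq$ gives (ii). Taking $S$ and $T$ arbitrarily small gives (iii).
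\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
After two or three layers the momentum is
\[
p^2=(y,0)+\nabla V_2\big((x,0)+\nabla V_1(y,0)\big).
\]
Hence $\sum_{i\le k}p^2_i\,dx_i$ has zero integral over every loop on which $y$ is constant.

(a) This property survives uniform limits. It fails on small loops for the symplectic embedding $\iota(-B^{-\top}y,Bx)$, where $B$ is invertible and not symmetric.

(b) Let $\Delta$ be the closed unit ball of $\R^n$. Choose embeddings $e_1,e_2:\Delta\to\D$ with disjoint images, and a continuous $\sigma$ with $\sigma(e_1u)=(u,0)$ and $\sigma(e_2v)=(0,-v)$. If $g$ is continuous and $\|g-\sigma\|_{C^0}<1/2$, then $(u,v)\mapsto g(e_1u)-g(e_2v)$ differs from the identity by less than one on $\Delta\times\Delta$. By Brouwer's theorem it has a zero. So $g$ is not injective, and hence is not a decoder.

(c) Take the exact embedding $(Q,P)$ that differs from $\iota$ only in the components
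\[
Q_2=e^{x_1}x_2,\qquad P_1=y_1-x_2y_2,\qquad P_2=e^{-x_1}y_2 .
\]
A representation of depth four would give $P=p^2+\nabla V_4(Q(x))$. Then $\partial_{x_1}P_2-\partial_{x_2}P_1=y_2(1-e^{-x_1})$ would be locally independent of $y$, which is false.
\end{proof}

\subsection{Pushing with a bounded number of shears}
Fix a vector $e\ne0$ and linear coordinates $v=(\ell,t)\in\R^{N-1}\times\R$ with $e=\partial_t$. A \emph{slab} in direction $e$ is a set
\[
Z=\{c_0(\ell)\le t\le c_1(\ell)\},
\]
where $c_0\le c_1$ are continuous on $\R^{N-1}$. The \emph{fiber} of $v$ is $I(v)=Z\cap(v+\R e)$ if $v\in Z$, and $I(v)=\{v\}$ otherwise. We write $h(v)=c_1(\ell)-t$ for the signed distance to the top. These notions do not depend on the choice of $(\ell,t)$.

\begin{definition}[Cost]
Let $E$ be a closed union of lines parallel to $e$. We say that $E$ has \emph{cost} $L$ in direction $e$ if, for every slab $Z$, compact set $K$ and tolerance $\varepsilon>0$, there is a word $\Psi$ of length $L$ such that
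\begin{enumerate}
\item[(P1)] for each $v\in K$, the points $v$ and $\Psi(v)$ lie within $\varepsilon$ of one and the same fiber;
\item[(P2)] $h\circ\Psi<\varepsilon$ on $K\cap\big((Z\cap E)\cup\{h\le0\}\big)$.
\end{enumerate}
\end{definition}

The equivalence relation $v'\in I(v)$ is closed, and the fibers that meet a bounded set have bounded union. By compactness, a sequence $\Psi_j$ satisfies (P1) on $K$ with tolerances tending to zero if and only if
\begin{equation}\label{eq:fiber}
\dist\big(\Psi_j(v_j),I(v)\big)\to0\qquad\text{whenever }K\ni v_j\to v .
\end{equation}
In particular, this property passes to compositions, provided that the second factor has it on a large enough compact set.

\begin{lemma}\label{lem:union}
If $E$ and $E'$ have costs $L$ and $L'$ in direction $e$, then $E\cup E'$ has cost $L+L'$.
\end{lemma}
\begin{proof}
Let $K'$ be a compact neighborhood of the union of the fibers that meet $K$. Take a word $\Psi'$ for $E'$ and $K'$ with tolerance $\varepsilon'\le\varepsilon$. Then $h\circ\Psi'<\varepsilon$ on an open set $O$ containing $K'\cap((Z\cap E')\cup\{h\le0\})$.

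Take words $\Psi_j$ for $E$ and $K$ with tolerance $1/j$. Let $v_j\to v$ in the compact set $K\cap((Z\cap(E\cup E'))\cup\{h\le0\})$. By (P2) and \eqref{eq:fiber}, each limit point of $\Psi_j(v_j)$ lies in $I(v)$, and it lies in $\{h\le0\}$ or in $Z\cap E'$. So $\Psi_j$ maps this compact set into $O$ for large $j$, and $\Psi'\circ\Psi_j$ satisfies (P2). It satisfies (P1) when $\varepsilon'$ is small and $j$ is large.
\end{proof}

In the next two lemmas we write $(a,b)=(q_n,p_n)$, and $w=(q',p')\in\R^{N-2}$ for the other coordinates. The constants in the bounds $O(n)$ are absolute. In particular, they do not depend on the finite set $A$.

\begin{lemma}[Hyperplanes]\label{lem:hyper}
For every finite $A\subset\R$, the set $\{a\in A\}$ has cost $O(n)$ in direction $\partial_b$.
\end{lemma}
\begin{proof}
Fix a slab $Z=\{c_0(w,a)\le b\le c_1(w,a)\}$, a compact set $K$, and $0<\gamma<1/4$.

\emph{Step 1: a planar push.} Choose a smooth function $\beta$ supported in $[-1,3]$ with
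\[
-\gamma\le\beta\le1-\gamma,\qquad \beta(s)=s\ \text{ on }[0,1-2\gamma],\qquad \beta\ge1-2\gamma\ \text{ on }[1-2\gamma,2].
\]
Choose a smooth $\zeta$ supported in $[-\gamma,\gamma]$ with $0\le\zeta\le1=\zeta(0)$. On the $(\alpha,b)$-plane let
\[
X(\alpha,b)=(\alpha,b+\beta(\alpha)),\quad Y(\alpha,b)=(\alpha+\zeta(b),b),\quad Y_0(\alpha,b)=(\alpha+b,b),
\]
and set $F=Y_0^{-1}Y^{-1}XYX^{-1}Y_0$. We have
\[
XYX^{-1}(\alpha,b)=\big(\alpha',\,b-\beta(\alpha)+\beta(\alpha')\big),\qquad \alpha'=\alpha+\zeta(b-\beta(\alpha)).
\]
This map agrees with $Y$ outside $[-2,3]\times[-2\gamma,1]$. So $F$ is the identity outside the rectangle $R=[-3,4]\times[-2\gamma,1]$. Moreover,
\begin{equation}\label{eq:planar}
\text{the second coordinate of $F(0,s)$ is at least $1-3\gamma$ for all $s\ge0$.}
\end{equation}
Indeed, it equals $\beta(s+1)$ for $s\le1-2\gamma$, is at least $s-\gamma$ for $1-2\gamma\le s\le1$, and equals $s$ for $s>1$.

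\emph{Step 2: affine maps with parameters.} On the space of points $(w,a_0,\alpha,b)\in\R^{N-2}\times A\times\R^2$, a \emph{model shear} is a map that changes one coordinate by
\[
b\mapsto b+G_1(q',a_0,\alpha)\qquad\text{or}\qquad\alpha\mapsto\alpha+G_2(p',b).
\]
Here $G_1$ and $G_2$ are smooth, $G_1$ does not depend on $q'$ for $q'$ outside some compact set, and likewise for $G_2$ and $p'$. Call a homeomorphism \emph{available} if it is a locally uniform limit of compositions of $O(n)$ model shears, with the inverses converging as well. A composition of a bounded number of available maps is available. We claim that
\[
M:(\alpha,b)\mapsto(\alpha/r,\ f+rb)
\]
is available for all continuous functions $f(w,a_0)$ and $r(w,a_0)>0$.

By Kolmogorov's theorem and smoothing, $f$ is approximated on any compact set by sums
\[
\sum_{i=1}^{4n-1}g_i\big(\phi_i(q',a_0)+\psi_i(p')\big)
\]
with smooth compactly supported $g_i,\phi_i,\psi_i$. Apply in turn the three model shears
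\[
\alpha\mapsto\alpha+\psi_i/\mu,\qquad b\mapsto b+g_i(\phi_i+\mu\alpha),\qquad\alpha\mapsto\alpha-\psi_i/\mu .
\]
They restore $\alpha$ and add $g_i(\phi_i+\psi_i+\mu\alpha)$ to $b$. Doing this for each $i$ and letting $\mu\to0$ shows that $b\mapsto b+f$ is available. Next, use the identity
\begin{equation}\label{eq:three}
\begin{pmatrix}1&s\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/s&1\end{pmatrix}\begin{pmatrix}1&s\\0&1\end{pmatrix}=\begin{pmatrix}0&s\\-1/s&0\end{pmatrix}.
\end{equation}
With $s=\pm1$ it gives the quarter turns, so $\alpha\mapsto\alpha+f$ is available by conjugation. Conjugating $b\mapsto b\pm\alpha^2$ by such translations, and using
\[
(\alpha+f/4)^2-(\alpha-f/4)^2=f\alpha,
\]
we obtain $b\mapsto b+f\alpha$. A quarter turn then gives $\alpha\mapsto\alpha+fb$. The product of the matrices \eqref{eq:three} for $s=1/r$ and $s=-1$ is $\operatorname{diag}(1/r,r)$. This proves the claim.

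\emph{Step 3: realization by true shears.} Near each $a_0\in A$ use the chart $a=a_0+\delta\alpha$. Let $\rho$ be a bump function equal to one near $0$ whose translates $\rho(\cdot-a_0)$ have disjoint supports. To the two types of model shears we associate the lower and upper shears with potentials
\[
\delta\sum_{a_0\in A}\rho(a-a_0)\int_0^{(a-a_0)/\delta}G_1(q',a_0,s)\,ds,\qquad \delta\int_0^bG_2(p',s)\,ds .
\]
For bounded $(\alpha,b)$ and small $\delta$, they act on $(\alpha,b)$ exactly as the model shears do. They change $w$ by $O(\delta)$, uniformly in $w\in\R^{N-2}$. A fixed composition $\widetilde M$ of model shears thus yields words $\widetilde M_\delta$ of the same length, and $\widetilde M_\delta^{\pm1}\to\widetilde M^{\pm1}$ in the charts as $\delta\to0$. The convergence is uniform for all $w$ and bounded $(\alpha,b)$.

Define a word $F_\delta$ of length six by replacing $X,Y,Y_0$ in Step 1 with
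\[
b\mapsto b+\sum_{a_0\in A}\beta\big((a-a_0)/\delta\big),\qquad a\mapsto a+\delta\zeta(b),\qquad a\mapsto a+\delta b .
\]
For small $\delta$, it fixes $w$, acts as $F$ on the copy of $R$ in each chart, and is the identity elsewhere.

\emph{Step 4: conclusion.} Take $M$ with $f=c_0-2\gamma$ and $r=c_1-c_0+\gamma$, and put
\[
W=\widetilde M_\delta\circ F_\delta\circ\widetilde M_\delta^{-1}.
\]
We choose first $\gamma$ small, then $\widetilde M^{\pm1}$ close to $M^{\pm1}$ on a large compact set, and finally $\delta$ small.

Suppose that $W$ moves a point $v\in K$. Then $v$ and $W(v)$ are images under $\widetilde M_\delta$ of two points of one set $\{(w,a_0)\}\times R$, where $w$ is within $O(\delta)$ of the $w$-coordinate of $v$. In the original coordinates, both points are therefore as close as we wish to the segment
\[
\{(w,a_0)\}\times[\,c_0-2\gamma-2\gamma r,\ c_1-\gamma\,].
\]
This gives (P1), and shows that $W$ fixes every point of $K\cap\{h\le0\}$.

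If $v\in K\cap Z$ has $a\in A$, then in the chart $M^{-1}(v)=(w,a,0,s)$ with $s\ge0$. By \eqref{eq:planar}, the last coordinate of $MFM^{-1}(v)$ is at least $c_1-\gamma-3\gamma r$. Since $W(v)$ approximates this point uniformly in $v$, (P2) follows.
\end{proof}

Conjugation by a linear symplectic map changes a cost by at most ten. So the set $\{p_1\in A\}$ has cost $O(n)$ in direction $\partial_{q_1}$. We use both forms of the lemma to push inside symplectic subspaces.

\begin{lemma}[Codimension two]\label{lem:codim}
Let $\xi,\xi'$ be linear forms with nonzero Poisson bracket and $\xi(e)=\xi'(e)=0$. For every finite $A\subset\R^2$, the set $E=\{(\xi,\xi')\in A\}$ has cost $O(n)$ in direction $e$.
\end{lemma}
\begin{proof}
After a linear symplectic change of variables, $e=\partial_{q_1}$ and $E$ is defined by requiring $(a,b)$ to lie in a finite set of points with distinct $a$-coordinates. A shear $b\mapsto b+\chi(a)$ moves these points to the axis $b=0$, and it carries slabs to slabs. So we may assume that $E=\{a\in A_0,\ b=0\}$ with $A_0$ finite. Let $t=q_1$, and let $\ell$ denote the other coordinates.

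Fix $Z$ and $K$, a compact neighborhood $K_1$ of $K$, and a large ball $K'$ depending only on these data. Choose $\gamma>0$ small. Then choose $\eta>0$ small compared with $\gamma$, in terms of the moduli of continuity of $c_0,c_1$ over $K'$. Put $\varpi(v)=\dist(p_1,\eta^2\Z)$. Our word will be $\Psi_2\circ\Psi_1$, and we construct $\Psi_2$ first.

Apply Lemma~\ref{lem:hyper} to the finitely many hyperplanes of $\{\varpi=0\}$ that meet $K'$, with the slab $Z-3\gamma e$ and tolerance $\gamma$. The resulting word $\Psi_2$ satisfies (P1) for $Z$ on $K'$ with tolerance $4\gamma$. By (P2) and compactness, there is $0<\nu<\eta^2/4$ such that
\begin{equation}\label{eq:cleanup}
h\circ\Psi_2<4\gamma\quad\text{on}\quad K'\cap\big(\{h\le3\gamma\}\cup\{t\ge c_0-3\gamma,\ \varpi\le2\nu\}\big).
\end{equation}

It remains to push the points with $\varpi\ge\nu$. Choose a continuous cutoff $0\le\theta\le1$, supported in $K_1$, that equals one on $K\cap Z\cap\{\varpi\ge\nu\}$ and vanishes where $t\le c_0-\gamma$ or $\varpi\le\nu/2$. Set
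\[
f=\theta\max(h-\gamma,0).
\]
This function is bounded independently of $\gamma,\eta,\nu$. Choose a smooth sawtooth function $s(p_1)$ with $|s|\le\eta^2$ and with $s'=1$ wherever $\varpi\ge\nu/2$. Let $T$ be the upper shear with potential $s(p_1)b^2/\eta^2$:
\[
t\mapsto t+s'(p_1)b^2/\eta^2,\qquad a\mapsto a+2s(p_1)b/\eta^2 .
\]
It preserves $p_1$ and fixes $\{b=0\}$ pointwise. Consider the slab
\[
Z_1=\big\{0\le b\le\eta\sqrt{f(w,a,0)}\big\}
\]
in direction $\partial_b$. For $u=(w,a,0)$ and $0\le\tau\le f(u)$ we have
\[
T(w,a,\eta\sqrt\tau)=u+\tau e+O(\eta),
\]
with a constant that depends only on $Z$ and $K_1$.

Let $W$ be given by Lemma~\ref{lem:hyper} for $\{a\in A_0\}$, $Z_1$ and $T^{-1}(K)$, and put $\Psi_1=T\circ W\circ T^{-1}$. If the tolerance of $W$ is small enough, then for all $v\in K$:
\begin{enumerate}
\item[(1)] either $\Psi_1(v)=v+O(\eta)$, or both $v$ and $\Psi_1(v)$ lie within $O(\eta)$ of a segment $[u,u+f(u)e]$ with $f(u)>0$;
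\item[(2)] $\Psi_1$ changes the coordinate $p_1$ of $v$ by less than $\nu$;
\item[(3)] $\Psi_1(v)=v+f(v)e+O(\eta)$ if $v\in E$.
\end{enumerate}
The segments in (1) lie in $\{c_0-\gamma\le t\le c_1-\gamma\}$ and in a fixed bounded set. So $\Psi_1(K)\subset K'$, and $\Psi_1$ satisfies (P1) with tolerance $2\gamma$. Hence $\Psi_2\circ\Psi_1$ satisfies (P1) with a tolerance that tends to zero with $\gamma$.

Finally, let $v\in K$. If $h(v)\le0$, the first alternative of (1) holds, so $h(\Psi_1(v))\le2\gamma$. If $v\in Z\cap E$ and $\varpi(v)\ge\nu$, the same bound follows from (3). If $v\in Z\cap E$ and $\varpi(v)<\nu$, then (1) and (2) place $\Psi_1(v)$ in $\{t\ge c_0-2\gamma,\ \varpi\le2\nu\}$. In each case \eqref{eq:cleanup} gives $h(\Psi_2(\Psi_1(v)))<4\gamma$. This is (P2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
From now on $n\ge k+2$, that is, $N\ge m+4$. We work in linear coordinates $\xi_1,\dots,\xi_N$ in which $\iota(z)=(z,0)$ and all Poisson brackets $\{\xi_i,\xi_j\}$ with $i\ne j$ are nonzero. To obtain them, take $\xi_i=z_i+\nu_i$ for $i\le m$ and $\xi_i=\nu_i$ for $i>m$. Here $z_1,\dots,z_m$ stand for $q_1,\dots,q_k,p_1,\dots,p_k$, and the $\nu_i$ are generic linear forms in the remaining canonical coordinates.

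For continuous $g:\D\to\R^N$, let $d(g)\le\infty$ be the least $L$ such that $g$ is a uniform limit of maps $\Psi\circ\iota$ with words $\Psi$ of length $L$. Adjacent shears of the same type can be merged, so $\dep(g)\le d(g)+1$. The sets $\{d\le L\}$ are closed, and applying a word of length $L$ increases $d$ by at most $L$. Put
\[
d^*(g)=\sup_H d(H\circ g)\ \ge d(g),
\]
where $H(\xi)=(H_1(\xi_1),\dots,H_N(\xi_N))$ and each $H_l$ is an increasing homeomorphism of $\R$.

For a slab in a direction $e=\pm\partial_{\xi_i}$, let $\Pi(v)$ be the endpoint of $I(v)$ in direction $e$. We call $\Pi$ a \emph{push}. It is \emph{admissible} for $g$ if $g(\D)$ misses the set $\{t=c_0(\ell)<c_1(\ell)\}$. Off that set $\Pi$ is continuous, so $\Pi\circ g$ is then continuous.

\begin{lemma}\label{lem:push}
There is $\Lambda=O(n^3)$ with the following property. Let $\Pi$ be a push in direction $\pm\partial_{\xi_i}$ that is admissible for $g$.
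\begin{enumerate}
\item[(a)] If two components of $g$ other than $g_i$ are constant, then $d(\Pi\circ g)\le d(g)+\Lambda$.
\item[(b)] If $g$ is Lipschitz, then $d^*(\Pi\circ g)\le d^*(g)+\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For finite $A\subset\R$, let $E(A)$ be the set of points that have at least two coordinates other than $\xi_i$ in $A$. By Lemmas~\ref{lem:union} and~\ref{lem:codim}, it has cost $\Lambda=O(n^3)$, independently of $A$. We claim that for any continuous $g$ and admissible $\Pi$,
\begin{equation}\label{eq:limit}
g^j\to g\ \text{uniformly and }g^j(\D)\subset E(A_j)\quad\Longrightarrow\quad d(\Pi\circ g)\le\sup_jd(g^j)+\Lambda .
\end{equation}
Take words $\Psi_j$ for $E(A_j)$ with tolerance $1/j$, on a compact set containing all the images. Let $z_j\to z$ in $\D$, and put $v_j=g^j(z_j)$ and $v=g(z)$. If $I(v)$ is a point, \eqref{eq:fiber} gives $\Psi_j(v_j)\to v=\Pi(v)$. Otherwise admissibility gives $t>c_0$ at $v$, so (P2) applies to $v_j$ for large $j$. Together with \eqref{eq:fiber}, this again gives $\Psi_j(v_j)\to\Pi(v)$. Thus $\Psi_j\circ g^j\to\Pi\circ g$ uniformly, which proves \eqref{eq:limit}. Part (a) is the case $g^j=g$.

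For (b), note that the projection of $g(\D)$ to any $m+1$ coordinates has measure zero. So there is $s\in\R^N$ such that no point of $g(\D)$ satisfies $\xi_l\in s_l+\mathbb Q$ for $m+1$ indices $l$. Fix $H$, and an interval $J$ that contains the values of all components of $H\circ g$. Given $j$, choose finite sets $F_l\subset H_l(s_l+\mathbb Q)$ that are $1/j$-dense in $J$. By compactness there is $\rho>0$ such that each point of $H(g(\D))$ satisfies $\dist(\xi_l,F_l)\le\rho$ for at most $m$ indices.

Choose continuous nondecreasing functions $\psi_l$ that are $O(1/j)$-close to the identity on $J$ and take finitely many values outside the $\rho$-neighborhood of $F_l$. Let $\psi$ act coordinatewise by the $\psi_l$, and put $g^j=\psi\circ H\circ g$. Since $N-1-m\ge2$, the image of $g^j$ lies in some $E(A_j)$. Also $\psi\circ H$ is a locally uniform limit of coordinatewise increasing homeomorphisms, so $d(g^j)\le d^*(g)$.

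The map $H\circ\Pi\circ H^{-1}$ is a push that is admissible for $H\circ g$. Applying \eqref{eq:limit} to it gives $d(H\circ\Pi\circ g)\le d^*(g)+\Lambda$, as required.
\end{proof}

An \emph{assignment} replaces one component $g_i$ by a bounded continuous function $c$ of the other components. It consists of two admissible pushes. For large $\kappa$, the slab $\{|\xi_i|\le\kappa\}$ in direction $-\partial_{\xi_i}$ makes $g_i$ equal to $-\kappa$. The slab $\{-\kappa-1\le\xi_i\le c\}$ in direction $\partial_{\xi_i}$ then makes it equal to $c$. So both parts of Lemma~\ref{lem:push} hold for assignments, with $2\Lambda$ in place of $\Lambda$. If the other components form an injective map, then by Tietze's theorem an assignment can replace $g_i$ by any continuous function on $\D$.

\begin{lemma}\label{lem:flat}
Let $\phi:\D\to\R^m$ be continuous, and suppose that all the maps $\phi^{(j)}=(\phi_1,\dots,\phi_j,z_{j+1},\dots,z_m)$ are injective. Then $d(\iota\circ\phi)\le6m\Lambda$. If also $\phi(\D)\subset\D$, then $d^*(g\circ\phi)\le d^*(g)+6m\Lambda$ for every $g$. Moreover, $d^*(\iota)\le6m\Lambda+2$.
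\end{lemma}
\begin{proof}
Three assignments lead from $(\phi^{(j-1)},0)$ to $(\phi^{(j)},0)$. Write $\phi_j$ into component $m+1$, copy it to component $j$, and reset component $m+1$ to zero. Components $m+2$ and $m+3$ vanish throughout, so Lemma~\ref{lem:push}(a) gives the first bound.

If $\Psi\circ\iota$ approximates $H\circ g$, then $\Psi\circ(\iota\circ\phi)$ approximates $H\circ g\circ\phi$. This gives the second bound. For the last, note that $H\circ\iota$ is a translate of $\iota\circ\phi$ with $\phi_l=H_l(z_l)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a) we may assume $2k+1\le n\le4k$, and by density that $\sigma$ is polynomial. After adding an arbitrarily small linear map to $\sigma$, each of the maps
\begin{equation}\label{eq:mixed}
z\mapsto(\sigma_1,\dots,\sigma_{j-1},z_{j+1},\dots,z_m,\sigma_{m+1},\dots,\sigma_N),\qquad 1\le j\le m,
\end{equation}
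is injective. Indeed, the pairs $z\ne z'$ with the same last $m-j$ coordinates form a manifold of dimension $m+j$, while \eqref{eq:mixed} contains $N-m+j-1>m+j$ components of $\sigma$. So Lemma~\ref{lem:generic} applies.

Starting from $\iota$, assign $\sigma_{m+1},\dots,\sigma_N$ to the last $N-m$ components. Then assign $\sigma_1,\dots,\sigma_m$ in this order, which the injectivity of \eqref{eq:mixed} permits. All the maps that occur are Lipschitz. Hence
\[
\dep(\sigma)\le d^*(\iota)+2N\Lambda+1=O(n^4)=O(k^4).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}
We first show that finiteness of $d^*$ survives small local changes of an embedding. In this subsection $d^*$ refers to a closed ball $\mathcal B\subset\R^m$.

\begin{lemma}\label{lem:local}
Let $g_*:\mathcal B\to\R^N$ be a smooth embedding and $z_0$ an interior point of $\mathcal B$. There are a neighborhood $U$ of $z_0$ and $\varepsilon>0$ with the following property. If smooth maps $g,g'$ are $\varepsilon$-close to $g_*$ in $C^1$ and agree outside a compact subset of $U$, then $d^*(g)<\infty$ implies $d^*(g')<\infty$.
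\end{lemma}
\begin{proof}
Choose a projection $\pi$ onto $m$ of the coordinates $\xi_l$, and open balls $U\Subset U_1\Subset U_2\Subset\operatorname{int}\mathcal B$ about $z_0$, such that $\pi\circ g_*$ embeds $\overline{U}_2$. For small $\varepsilon$, so do $\pi\circ g$ and $\pi\circ g'$. Put
\[
\phi=(\pi\circ g|_{U_2})^{-1}\circ\pi\circ g'\ \text{ on }U,\qquad\phi=\mathrm{id}\ \text{ elsewhere}.
\]
For small $\varepsilon$ this is a smooth self-map of $\mathcal B$ with $\|D\phi-I\|\le1/2$. All $\phi^{(j)}$ are then injective, and Lemma~\ref{lem:flat} gives $d^*(g\circ\phi)<\infty$.

The difference $g'-g\circ\phi$ is supported in $U$, is annihilated by $\pi$, and tends to zero uniformly with $\varepsilon$. Write each of its components as a difference of two small nonnegative smooth functions supported in $U_1$. We can then pass from $g\circ\phi$ to $g'$ in at most $2N$ steps $u\mapsto u+fe$. Here $e=\pm\partial_{\xi_i}$ satisfies $\pi(e)=0$, the function $f\ge0$ is small and supported in $U_1$, and $u$ is smooth and uniformly close to $g_*$, with $\pi\circ u=\pi\circ g'$. By Lemma~\ref{lem:push}(b), it suffices to show that each such step with $f\not\equiv0$ is an admissible push.

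The map $\ell\circ u$ is injective on $\overline U_2$. So there are continuous functions $\tau$ and $0\le\hat f\le\max f$ on $\R^{N-1}$ with
\[
\tau\circ\ell\circ u=t\circ u,\qquad\hat f\circ\ell\circ u=f\qquad\text{on }\overline U_2 .
\]
These identities persist if we multiply $\hat f$ by a cutoff equal to one on $\ell(u(\overline U_1))$. With a cutoff of small enough support, all nondegenerate fibers of the slab $\{|t-\tau(\ell)|\le\hat f(\ell)\}$ lie within $2\max f$ of $u(\overline U_1)$. The compact sets $g_*(\overline U_1)$ and $g_*(\mathcal B\setminus U_2)$ are disjoint. So for small $\varepsilon$ these fibers miss $u(\mathcal B\setminus U_2)$. For $z\in U_2$, the point $u(z)$ is the midpoint of its fiber, whose endpoints are $u(z)\pm f(z)e$. Thus the push is admissible and takes $u$ to $u+fe$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\sigma$ embed the contractible open set $\Omega\supset\D$. Its normal bundle is trivial, so a tubular neighborhood extends $\sigma$ to an orientation-preserving embedding $\hat\sigma$ of $\Omega\times\R^{N-m}\subset\R^N$ into $\R^N$. Since $N\ge6$, Stallings' theorem shows that this product is diffeomorphic to $\R^N$. It therefore contains a smooth closed $N$-ball that contains $\iota(\D)$. On that ball, $\hat\sigma$ agrees with the time-one map of a compactly supported isotopy $\Phi_s$ of $\R^N$ with $\Phi_0=\mathrm{id}$.

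Put $g_s=\Phi_s\circ\iota$. Choose a closed ball $\mathcal B\supset\D$ such that all $g_s$ equal $\iota$ outside a compact set $K_0\subset\operatorname{int}\mathcal B$. Fix $s_0\in[0,1]$. Cover $K_0$ by finitely many neighborhoods given by Lemma~\ref{lem:local} for $g_*=g_{s_0}$, and take a subordinate partition of unity $(\rho_i)$ on $K_0$ with compact supports. For $s,s'$ near $s_0$, the lemma applies to consecutive members of the finite sequence
\[
g_s+(\rho_1+\dots+\rho_i)(g_{s'}-g_s),\qquad i=0,1,\dots,
\]
which runs from $g_s$ to $g_{s'}$. So the set of $s$ with $d^*(g_s)<\infty$ is open and closed in $[0,1]$. It contains $0$ by Lemma~\ref{lem:flat}, and hence contains $1$. Since $g_1=\sigma$ on $\D$, we obtain $\dep(\sigma)<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nn}}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:stable}. For (b), Theorem~\ref{thm:exact} gives $\sigma=\mathcal T\circ\iota$ near $\D$, where $\mathcal T$ consists of six alternating shears. By Lemma~\ref{lem:stable} we can choose potentials from the given class so that $\mathcal T_\theta^{\pm1}\to\mathcal T^{\pm1}$ in $C^r_{\rm loc}$. All three errors vanish for $\mathcal T$, so they tend to zero.
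\end{proof}

\section{Conclusion}\label{sec:conclusion}
In codimension at least four, shear decoders reach every accuracy on embeddings of contractible domains without growing in depth. When the full phase space is much larger than the latent one, four layers are universal, and six layers represent every exact embedding on compact sets.

Several questions remain. We do not know whether a fixed depth suffices for $n=k+1$, or whether the depth can be bounded independently of the target for $k+2\le n\le2k$. The bound $Ck^4$ and the thresholds $4k+1$ and $6k$ are not claimed to be optimal. For $k\ge2$ and $n\ge6k$, the least depth that factors all exact embeddings is five or six. Finally, the potentials in Theorem~\ref{thm:main} may oscillate rapidly, and we give no bound on the width or the weights of the networks that realize them.

\end{document}
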